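# The Worst-Case Price of Carrier Sensing for the Age of Information Is Θ(log log N) under Comparable Exponential Holding Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a distributed access scheme can approach the average age of an optimal centralized scheduler on an arbitrary conflict graph with $N$ links. Holding times are exponential, and a link cannot release the channel before its transmission ends. When the service rates are within a polynomial factor in $N$ of one another, we show that the worst-case ratio is $\Theta(\log\log N)$. The upper bound holds for all links simultaneously. It is attained by a modified Carrier Sense Multiple Access (CSMA) scheme in which synchronized links sense the channel at precomputed periodic instants and exchange no messages. The factor is constant on unit-disk conflict graphs with a bounded rate ratio. The lower bound holds with equal rates, even if links have synchronized clocks, common randomness and full knowledge of the graph, and can read any message carried by a neighbor's transmission.

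## I. Introduction

The Age of Information (**AoI**), introduced in [1], measures how old a monitor's latest update is. In a wireless network it is governed largely by how interfering links share the medium. For slotted centralized scheduling, constant-factor guarantees are known for a single channel [2] and under general interference [3]. Unequal transmission times are treated in [4], where a controller waits for all ongoing transmissions before choosing the next set. On the distributed side, the attempt probabilities of slotted random access were optimized in [5].

CSMA is the natural distributed candidate because, with suitable back-off rates, it is throughput optimal on every conflict graph [6]. Maatouk, Assaad and Ephremides [7] optimized its age in a single collision domain with exponential holding times. They found that round robin can do better, and they called for new distributed schemes, such as modified CSMA, for general networks. Fresh-CSMA [8] later came within a factor two of the optimum in one slotted collision domain, and age-threshold CSMA was analyzed by mean-field methods in [9].

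Beyond one collision domain, the closest results concern delay. Standard CSMA can starve links for long periods [10]. Modified versions do well on geometric graphs [11], or by sampling many schedules at once in slotted time [12]. The impossibility result of [13] concerns computation and does not constrain a protocol whose parameters are optimized in advance.

To our knowledge, it has remained unknown how much age a distributed scheme must lose on a general graph when holding times are random. Randomness is the source of the difficulty. With known holding times, synchronized links could replay a centralized plan. With random ones, a controller sees which transmissions ended early anywhere in the network, while a link sees only its neighbors.

We study this question in the model of [7], placed on an arbitrary conflict graph. Let $D$ be the maximum degree and $\rho$ the ratio of the largest service rate to the smallest.

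- Any centralized scheduler can be replaced by a *calendar CSMA* scheme that multiplies the age of each link by $O(\log\log(D\rho+2))$. The factor is $O(1)$ if $\rho$ is bounded and neighborhoods have bounded independence number (Theorem 2).
- There are networks with equal rates on which every protocol that hears only its neighbors' transmissions loses a factor $\Omega(\log\log N)$ (Theorem 3). Thus the throughput optimality of CSMA has no analogue for the age in this model, even up to a constant.

Roughly, a controller can profit from the lucky early completion of about $\log N$ transmissions at a time. Simply waiting for that many transmissions to end takes about $\log\log N$ mean holding times.

The upper bound starts from a sample run of the adaptive policy, a device familiar from work on adaptivity gaps [14]. The new steps are the removal of lucky events from that run and the control of correlated failures. The lower bound uses a graph on which a few long transmissions prevent most links from passing on what they know.

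The calendars need a common clock and an offline computation, which we do not claim to be efficient. Constants are not optimized. For unrestricted rates our upper bound is $O(\log(D+1))$, and we do not determine the exact order in that case.

Section II describes the model, and Section III proves both bounds. Section IV compares them with standard CSMA, and Section V concludes.

## II. System Model

The $N$ links are the vertices of a conflict graph, and adjacent links cannot be active together. We write $\mathcal N_i$ for the set of neighbors of link $i$.

As in [7], packets reach link $i$ as a Poisson process of rate $\lambda_i$. A new packet replaces the one stored or in service, and the last packet is resent if no new one has arrived. Each completion therefore delivers the latest packet.

Holding times are exponential with rate $H_i$ and cannot be cut short. Equivalently, each link has an independent Poisson *clock* of rate $H_i$, and an active link completes at its next tick. Initially all links are idle and all ages are zero. With $\Delta_i(t)$ the age at the monitor of link $i$, put

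$$\overline\Delta_i=\limsup_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau\Delta_i(t)\,dt,\qquad \overline\Delta=\sum_{i=1}^N\overline\Delta_i .$$

Let $U$ be a random seed, independent of the clocks, that includes all arrival processes. Let $\mathcal F_t$ be generated by $U$ and the clocks up to time $t$. We compare two classes of policies.

- A **centralized scheduler** starts transmissions at arbitrary $(\mathcal F_t)$-stopping times, subject to the conflict constraints.
- In a **local protocol**, each link knows the graph, all rates, $U$ and the current time. Its *record* lists the starts and completions of itself and its neighbors, with times and identities. Each start also carries a message, which may be any measurable function of $U$ and the sender's record. At time zero and after each new item, the link computes a wake-up time from $U$ and its record. If that time comes before the next item, and the link and its neighbors are idle, it starts. Immediate wake-ups are allowed. Simultaneous events are processed one at a time, completions first and then by link index.

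Local protocols include idealized CSMA with any back-off distribution or age-dependent back-off rule. The **price of carrier sensing** of a network is

$$P=\frac{\inf_{\text{local}}\overline\Delta}{\inf_{\text{centralized}}\overline\Delta}\ge 1 .$$

Our bounds use three local parameters:

- $D\ge1$ bounds the degrees.
- $\alpha\ge1$ bounds the size of an independent set inside any $\mathcal N_i$.
- $\kappa$ is the largest number of distinct scales in any $\mathcal N_i\cup\{i\}$. Here the *scale* $\sigma_j$ of link $j$ is the power of two with $1\le H_j\sigma_j<2$.

With $\rho=H_{\max}/H_{\min}$, we have $\kappa\le\min\{D+1,\;2+\log_2\rho\}$.

## III. Theoretical Analysis

### A. Preliminaries on gaps

A locally finite set $S\subset[0,\infty)$ cuts $[0,\tau]$ into intervals, called *gaps*. Let $Q_\tau(S)$ be the sum of their squared lengths, and let

$$a(S)=\limsup_{\tau\to\infty}\frac{\mathbb E\,Q_\tau(S)}{2\tau}.$$

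This is the average time since the last point of $S$. Adding points cannot increase it.

Let $\overline X_i$ be the value of $a$ for the completion times of link $i$. The age is at least the time since the last completion and at least the time since the last arrival. Also, every completion is a clock tick. Hence

$$\overline\Delta_i\ge\max\{\overline X_i,1/\lambda_i\},\qquad \overline X_i\ge 1/H_i. \tag{1}$$

If the schedule is independent of the arrivals, a delivered packet has mean age at most $1/\lambda_i$ given the schedule. In that case

$$\overline\Delta_i\le\overline X_i+1/\lambda_i. \tag{2}$$

**Lemma 1.** *Let $S$ have points $t_1<t_2<\cdots$, with $t_0=0$ and $t_n=\infty$ if there is no $n$th point.*

*(a) If each gap of $S'$ has at most one point of $S$ in its interior, then $a(S')\le2a(S)$.*

*(b) If $S'$ is obtained by delaying each point of $S$ by at most $\sigma$, then $a(S')\le a(S)+\sigma$.*

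*(c) Let $S'$ be obtained by deleting points of $S$. Suppose that for some $q<1$ and all $n,r\ge1$,*

$$\mathbb P(t_n,\dots,t_{n+r-1}\text{ are finite and deleted}\mid t_{n-1},t_n)\le q^r .$$

*Then $a(S')\le\frac{1+\sqrt q}{1-\sqrt q}\,a(S)$.*

*Proof:* See Appendix A. ∎

By (a), the values of $a$ for the starts and for the completions of a link differ by at most a factor two.

### B. Average age calculation

A *calendar* gives each link $i$ a locally finite set $C_i$ of attempt times. Under **calendar CSMA**, link $i$ senses the medium at each time in $C_i$. It starts if it and its neighbors are idle, and otherwise it skips the attempt.

For $t\in C_i$, define the *load*

$$W_i(t)=\sum_{j\in\mathcal N_i\cup\{i\}}\ \sum_{\substack{u\in C_j,\ u\le t\\ (j,u)\ne(i,t)}}e^{-H_j(t-u)} . \tag{3}$$

The calendar is **safe** if every load is at most $1/4$. In a safe calendar, conflicting attempts are never simultaneous.

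**Theorem 1.** *Under a safe periodic calendar with all $C_i$ nonempty, every link satisfies*

$$\overline\Delta_i\le 18\,a(C_i)+1/\lambda_i .$$

*Proof:* Give each attempt $(j,u)$ an independent exponential duration $\xi_{j,u}$ of rate $H_j$, which is used if the attempt starts. Fix $i$ and consider only the attempts of $\mathcal N_i\cup\{i\}$. Say that $(j,u)$ *covers* $t$ if $u<t<u+\xi_{j,u}$. An uncovered attempt of $i$ certainly starts.

One long transmission can cover many attempts, so we pass to a subsequence $S=\{t_n\}$ of $C_i$. Let $t_1=\min C_i$. Let $\zeta_n$ be the largest residual $u+\xi_{j,u}-t_n$ among the attempts covering $t_n$, or zero if there is none. Let $t_{n+1}$ be the first point of $C_i$ after $t_n$ that is at least $t_n+\zeta_n$.

The durations of the attempts before $t_n$ determine $t_{n+1}$, and none of these attempts covers $t_{n+1}$. The other durations are independent of them. By (3), $t_{n+1}$ is therefore covered with conditional probability at most $1/4$, and the same bound holds for $t_1$. Lemma 1(c) shows that the starts of $i$ have $a\le3a(S)$. Hence $\overline X_i\le6a(S)$.

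Next, $t_{n+1}-t_n$ is at most $\zeta_n$ plus the gap of $C_i$ that ends at $t_{n+1}$. The same holds for the last gap, truncated at $\tau$. Therefore

$$Q_\tau(S)\le2Q_\tau(C_i)+2\sum_{t_n\le\tau}\zeta_n^2 .$$

An attempt $(j,u)$ covers at most one $t_n$. Its residual there is at most its residual at the first point $t$ of $C_i$ after $u$. The latter residual has second moment $2e^{-H_j(t-u)}/H_j^2$.

Let $g$ be the length of the gap ending at $t$. Safety gives $e^{-H_j(t-u)}\le1/4$, so $1/H_j\le t-u\le g$. By (3), the attempts associated with $t$ contribute at most $g^2/2$ in total. Thus

$$\mathbb E\sum_{t_n\le\tau}\zeta_n^2\le Q_\tau(C_i)/2,$$

and $a(S)\le3a(C_i)$. The result follows from (2). ∎

### C. Average age minimization

We now show that safe calendars compete with every centralized scheduler. Set

$$k=\min\{\alpha,\;6+2\ln D\},\qquad K=2+\ln(32k\kappa).$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. Take any network of Section II and any centralized scheduler $\pi$ with finite average ages. Then there is a deterministic, periodic, safe calendar under which*

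$$\overline\Delta_i\le cK\,\overline\Delta_i^{\,\pi}\qquad\text{for every link } i .$$

*Proof:* We extract the calendar from simulated runs of $\pi$. Throughout, $\overline X_j$ refers to $\pi$, and $c_1,c_2$ are absolute constants.

*Step 1: removing luck.* Fix a link $i$, a scale $\sigma$ and a grid time $u\in\sigma\mathbb Z_{\ge0}$. Let $\nu$ be the number of neighbors of $i$ of scale $\sigma$ that are active at $u$. Call $(i,\sigma,u)$ *lucky* if $\nu>k$ and all these $\nu$ transmissions end by time

$$u+\tfrac\sigma2\ln(\nu/k).$$

Given $\mathcal F_u$, each of them outlasts this time independently with probability at least $k/\nu$, because $H_j\sigma<2$. So, on $\{\nu>k\}$,

$$\mathbb P(\text{lucky}\mid\mathcal F_u)\le(1-k/\nu)^\nu\le e^{-k}. \tag{4}$$

If $k=\alpha$, no triple is lucky.

Let $S_j$ be the set of times in $\sigma_j\mathbb Z_{\ge0}$ at which $j$ is active. Let $B_j$ consist of those $u\in S_j$ for which

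- the clock of $j$ does not tick in $(u,u+\sigma_j]$, and
- no triple $(i,\sigma_j,u)$ with $i\in\mathcal N_j$ is lucky.

*Step 2: the stretched calendar $(KB_j)_j$ has loads at most $1/8$.* Let $t\in B_i$. Every attempt $(j,u)$ that contributes to the load at $Kt$ has $t-u\ge\sigma_j$. For $j=i$ this follows from the grid. For a neighbor $j$, it holds because $j$ is active throughout $[u,u+\sigma_j]$ and $i$ is active at $t$.

Fix a scale $\sigma$ and a grid time $u$, and put $x=(t-u)/\sigma\ge1$. If $u\in B_j$ for some neighbor $j$ of this scale, then $(i,\sigma,u)$ is not lucky. All its $\nu$ transmissions have ended by time $t$, so $\nu\le ke^{2x}$.

Counting $i$ itself, at most $2ke^{2x}$ attempts are attached to $(\sigma,u)$. After stretching, each contributes at most $e^{-Kx}$. For each scale, the values of $x$ are at least one and are spaced one apart. The load is therefore at most

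$$2k\kappa\sum_{r\ge1}e^{-(K-2)r}\le4k\kappa\, e^{-(K-2)}=\tfrac18 .$$

*Step 3: $a(B_j)\le c_2\overline X_j$.* From the starts of $j$, delete those whose transmission lasts at most $\sigma_j$. Each deletion has conditional probability at most $1-e^{-2}$ and is decided by the next start. Each remaining start is followed within time $\sigma_j$ by a point of $S_j$. Since $\sigma_j\le2\overline X_j$ by (1), Lemma 1 gives $a(S_j)\le c_1\overline X_j$.

The points $u_1<u_2<\cdots$ of $S_j$ are stopping times at least $\sigma_j$ apart. Let $I_n$ indicate that the clock of $j$ does not tick in $(u_n,u_n+\sigma_j]$. Let $J_n$ indicate that some $(i,\sigma_j,u_n)$ with $i\in\mathcal N_j$ is lucky. If $u_n=\infty$, set $I_n=1$ and $J_n=0$. With $\Lambda=1+\lfloor\ln D\rfloor$, we have:

- $I_n$ is $\mathcal F_{u_{n+1}}$-measurable, and $\mathbb P(I_n=1\mid\mathcal F_{u_n})\ge e^{-2}$.
- $J_n$ is $\mathcal F_{u_{n+\Lambda}}$-measurable, and $e^\Lambda\,\mathbb P(J_n=1\mid\mathcal F_{u_n})\le e^{-5}$. This follows from (4), a union bound over $\mathcal N_j$ and the choice of $k$.

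Let $I$ and $J$ be the sums of these indicators over the indices $n,\dots,n+r-1$, and condition on $\mathcal F_{u_n}$. Successive conditioning gives

$$\mathbb E\,e^{-I}\le(1-e^{-2}+e^{-3})^r .$$

Split $J=J^{(1)}+\dots+J^{(\Lambda)}$ according to the index modulo $\Lambda$. Hölder's inequality, followed by successive conditioning within each class, gives

$$\mathbb E\,e^{J}\le\prod_{h=1}^\Lambda\big(\mathbb E\,e^{\Lambda J^{(h)}}\big)^{1/\Lambda}\le(1+e^{-5})^r .$$

If all $r$ points are finite and missing from $B_j$, then $J\ge I$. By the Markov and Cauchy–Schwarz inequalities, this has probability at most

$$\mathbb E\,e^{(J-I)/2}\le\big[(1+e^{-5})(1-e^{-2}+e^{-3})\big]^{r/2}\le0.96^{\,r}.$$

Lemma 1(c) now gives $a(B_j)\le c_2\overline X_j$.

*Step 4: making the calendar periodic.* Put $a_j=c_2K\overline X_j$. For large $\tau$ we have $\mathbb EQ_\tau(KB_j)\le4\tau a_j$ for all $j$. In particular, $KB_j$ misses $(0,\tau)$ with probability at most $4a_j/\tau$.

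Condition on every $KB_j$ meeting $(0,\tau)$. For large $\tau$, this at most doubles the expectations. By the law of large numbers, there is a finite list of such realizations over which $Q_\tau(KB_j)$ averages at most $9\tau a_j$ for every $j$.

Restrict these realizations to $[0,\tau)$ and place them one after another, each followed by a silence of length $z=\ln(16(D+1))/H_{\min}$. Repeat the result periodically.

Consecutive attempts of any link $j$ are at least $1/H_j$ apart. Earlier blocks therefore add at most $2(D+1)e^{-zH_{\min}}=1/8$ to any load, so the calendar is safe. The endpoints of the silences cut each gap into at most three pieces. Hence, for large $\tau$,

$$a(C_j)\le\frac{3(9\tau a_j+z^2)}{2(\tau+z)}\le14a_j .$$

Theorem 1 and (1) complete the proof. ∎

**Remark 1.** We always have $K=O(\log\log(D\rho+2))$ and $K=O(\log(D+1))$. Unit-disk conflict graphs have $\alpha\le5$, and node-exclusive interference gives $\alpha\le2$. For bounded $\rho$, the factor on these graphs is constant, whatever their size or density.

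**Remark 2.** A good calendar can be found without knowing $\pi$. Fix a period and a finite grid of attempt times. Give link $i$ the cost $a(C_i)$, or a large constant if $C_i$ is empty. Safety is a local constraint and is preserved by deleting attempts. The Metropolis chain that adds or removes one attempt at a time is therefore irreducible on safe calendars. Its stationary law is proportional to $e^{-\beta\cdot\text{total cost}}$ and concentrates on the best calendars of that grid and period as $\beta\to\infty$. This is the sampling idea of [6], [12]. It needs two-hop control messages during set-up and may mix slowly.

### D. Limits of local protocols

We now build a network on which no local protocol avoids the loss. Let $L$ be a large integer, put $m=2^L$, and set all $H_i=\lambda_i=1$.

There are $m^2$ *seats*, divided into $m$ *lanes* of $m$ seats each. Let $\Omega$ be the set of sequences $\omega=(\omega_1,\dots,\omega_L)$ of sets of seats in which $\omega_1$ contains every seat. One should read $\omega_\ell$ as the set of seats refilled at stage $\ell$.

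A *group* is a pair $g=(\ell,\omega)$ with $1\le\ell\le L$ and $\omega\in\Omega$. We call $\ell$ its *level*. The group contains one link $(g,s)$ for each seat $s\in\omega_\ell$, and this link belongs to the lane of $s$. The number of links is

$$N_L=|\Omega|\,m^2(L+1)/2,\qquad\text{where } |\Omega|=2^{m^2(L-1)} .$$

Thus $\log\log N_L=\Theta(L)$.

For $g=(\ell,\omega)$ and any seat $s$, let $f(g,s)=\max\{h\le\ell: s\in\omega_h\}$. The graph $G_L$ has two kinds of edges:

1. Links in different groups of the same level conflict.
2. A link $(g,s)$ of level $\ell$ conflicts with a link $(g',s')$ of higher level if they are in the same lane and $f(g',s)\ne\ell$.

Consider an independent set within one lane, and let $g'$ be its group of highest level. The set uses one group per level, and a member at seat $s$ must have level $f(g',s)$. So **at most $m$ links of a lane are active at once**.

**Proposition 1.** *On $G_L$, some centralized scheduler gives every link average age $O(N_L/m^2)$.*

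*Proof:* The scheduler works in rounds, each beginning with all links idle. A round has $L$ stages, spaced $\ln2$ apart. At stage $\ell$, let $F_\ell$ be the set of seats with no active link. Choose $\omega$ uniformly among the sequences that begin with $F_1,\dots,F_\ell$, and start all links of $g=(\ell,\omega)$. After stage $L$, wait until all links are idle.

A link still active at seat $s$ was started when $s$ was last refilled. Its level is thus $f(g,s)$, and no conflict arises.

After each stage every seat is occupied, and each is vacated before the next stage independently with probability $1/2$. So $F_2,\dots,F_L$ are independent uniform subsets, and each chosen $\omega$ is uniform on $\Omega$. Every link is therefore used in a round with probability $1/|\Omega|$.

Rounds are independent. The length $\Gamma$ of a round is $(L-1)\ln2$ plus the maximum of $m^2$ unit exponentials, and it is independent of the groups chosen. We have $\mathbb E\Gamma=\Theta(L)$ and $\mathbb E\Gamma^2=O(L^2)$.

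The ends of the rounds that use link $i$ form a renewal process. Its gaps have mean $|\Omega|\,\mathbb E\Gamma$ and second moment at most $2|\Omega|^2\,\mathbb E\Gamma^2$. Lemma 1(a) gives $\overline X_i=O(|\Omega|L)=O(N_L/m^2)$, and (2) applies. ∎

This scheduler serves order $m^2$ distinct links per unit time. We show that a local protocol serves only that many in time $T=L/2$.

Fix a window $[t_0,t_0+T]$ and condition on $\mathcal F_{t_0}$. A transmission *lasts* if it is still in progress at the end of the window.

**Lemma 2.** *Suppose that transmissions on distinct links are picked one at a time during the window by a non-anticipating rule, each while it is in progress. Let $M$ be the number picked before the first one that lasts, or the total number picked if none lasts. Then $\mathbb EM\le e^T-1$. This remains true given the clocks of any fixed set of links that are never picked.*

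*Proof:* At the $r$th pick, the future of the picked link's clock is independent of the past and of the futures of all other clocks. That information determines whether the earlier picks last. The picked clock stays silent until the end of the window with probability at least $e^{-T}$. Hence

$$\mathbb P(M\ge r)\le(1-e^{-T})\,\mathbb P(M\ge r-1).$$

Iterating and summing over $r\ge1$ proves the claim. ∎

**Proposition 2.** *For large $L$, under any local protocol on $G_L$, the expected number of distinct links that complete a transmission in $(t_0,t_0+T]$ is at most $2m^2$.*

*Proof:* *Step 1: most lanes are masked.* For each level, list the lanes in the order in which they first have an active link of that level during the window. Pick that first transmission for each listed lane. Ties at $t_0$ are broken by index.

The first pick that lasts is the *anchor* of the level. The lanes up to and including the anchor's lane are *exposed*. If the level has no anchor, all its listed lanes are exposed. A lane that is exposed at no level is *masked*. By Lemma 2,

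$$\mathbb E[\text{number of exposed lanes}]\le Le^T. \tag{5}$$

Suppose that a link $w$ of a masked lane is active during the window. Then the anchor of its level is already active, lies in another lane, and stays active to the end. By edge rule 1, this anchor belongs to the group of $w$.

*Step 2: a masked lane has no influence on the others.* For a lane $p$, define the *reduced run* by removing the links of $p$ just after $t_0$. They then produce no events and block nobody. All other links keep their records, wake-up times, rules and clocks. The reduced run does not depend on the clocks of lane $p$ after $t_0$.

We claim that if $p$ is masked in the true run, then both runs have the same events outside $p$ throughout the window, with the same messages.

Call a link $v$ outside $p$ *tainted* from the first moment in the window at which it has an active neighbor $w$ in lane $p$. Edges between lanes arise only from rule 1, so $v$ and $w$ lie in different groups of one level. By Step 1, $v$ also conflicts with the anchor of that level. This anchor is outside $p$ and is active from that moment to the end of the window.

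Now proceed by induction on the events. As long as the runs agree outside $p$, a tainted link is idle and blocked in both. An untainted link has the same record, wake-up time and blocking status in both. The next event outside $p$ is therefore the same in both runs, and so is any message it carries. This proves the claim.

*Step 3: masked lanes serve few links.* Fix $p$ and condition also on all clocks outside $p$. The reduced run is now fixed. Let $g_\ell$ be the group of level $\ell$ that is active at its end, if there is one.

For each such group $g_h$, let $A_h$ be the set of links $(g_\ell,s)$ with $s$ in lane $p$ and $\ell=f(g_h,s)$. Together with the empty set, this gives at most $L+1$ fixed sets, each of size at most $m$.

Suppose that $p$ is masked. By Steps 1 and 2, each link of $p$ that is active at the end of the true run belongs to one of the groups $g_\ell$. If there are such links, rule 2 puts them all in $A_h$, where $h$ is the highest level among them. So for one of the fixed sets $A$, no transmission of lane $p$ outside $A$ lasts.

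For each fixed set $A$, apply Lemma 2 to the true run, picking the links of lane $p$ outside $A$ when they are first active in the window. Call the resulting count $M_A$. If none of these picks lasts, at most $m+M_A$ distinct links of $p$ are active during the window. Writing $Z_p$ for the number of such links, we obtain

$$\mathbb E\big[Z_p\mathbf 1\{p\text{ masked}\}\big]\le m+\mathbb E\sum_AM_A\le m+(L+1)e^T. \tag{6}$$

*Step 4: exposed lanes contribute little.* At most $m$ links of lane $p$ are active at once. Its number $Y_p$ of completions is therefore dominated by a Poisson variable of mean $mT$, and $\mathbb EY_p^2\le2m^2T^2$. By (5) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_pY_p\mathbf 1\{p\text{ exposed}\}\le\sqrt{2m^3T^2\cdot Le^T}. \tag{7}$$

Summing (6) over the lanes and adding (7), the expected number of distinct links is at most

$$m^2\left(1+\frac{(L+1)e^T}{m}+T\sqrt{\frac{2Le^T}{m}}\right).$$

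Since $e^T/m=(\sqrt e/2)^L$ decays exponentially, this is at most $2m^2$ for large $L$. ∎

**Theorem 3.** *The network $G_L$ has $P=\Omega(L)$. Moreover, for every sufficiently large $N$ there is an $N$-link network with all $H_i=\lambda_i=1$ and $P=\Omega(\log\log N)$.*

*Proof:* Take any local protocol on $G_L$. Let $r=\lfloor N_L/(4m^2)\rfloor$ and $t\ge rT$. Apply Proposition 2 to $r$ consecutive windows. In expectation, at most $N_L/2$ links complete a transmission in $(t-rT,t]$. Every other link has age at least $rT$ at time $t$. Hence

$$\overline\Delta\ge N_L\,rT/2=\Omega(L\,N_L^2/m^2).$$

Proposition 1 gives a centralized total of $O(N_L^2/m^2)$, so $P=\Omega(L)$.

For general $N$, take the largest $L$ with $N_L\le N$, so that $L=\Theta(\log\log N)$. Use $\lfloor N/N_L\rfloor$ disjoint copies of $G_L$, and make the remaining links isolated. The copies contain at least half of the links, and an isolated link can attain age $2$. A local protocol restricts to a local protocol on each copy, so the ratio is still $\Omega(L)$. ∎

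**Corollary 1.** *(a) Fix $b\ge0$. Over $N$-link networks of Section II with $\rho\le N^b$, the supremum of $P$ is $\Theta(\log\log N)$.*

*(b) Over networks with equal service rates, degrees at most $D$ and neighborhood independence numbers at most $\alpha$, the supremum of $P$ is $\Theta\big(\log(2+\min\{\alpha,\ln D\})\big)$.*

*Proof:* Calendar CSMA is a local protocol, so Theorem 2 gives both upper bounds. Theorem 3 gives the lower bound in (a).

For (b), every independent set of $G_L$ has at most $4^L$ links, and $\ln N_L\le8^L$. Choose the largest $L$ with $8^L\le\min\{\alpha,\ln D\}$ and apply Theorem 3. If no sufficiently large $L$ is available, the bound $P\ge1$ suffices. ∎

## IV. Comparison with Standard CSMA

Optimizing the back-off rates alone, as in [7], loses far more on general graphs. The following is a short consequence of the starvation argument of [10], included for comparison.

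**Proposition 3.** *Consider the complete bipartite graph with $n=N/2$ links per side and all $H_i=\lambda_i=1$. With any fixed exponential back-off rates $R_i$, the total age of standard CSMA is $\Omega(N/\log^2N)$ times the centralized optimum.*

*Proof:* Serving the two sides alternately gives total age $O(n\log n)$.

Under CSMA, the stationary probability of an independent set is proportional to the product of its back-off rates [6]. Put $Z_A=\prod_{i\in A}(1+R_i)$ for a side $A$, and name the sides so that $Z_A\ge Z_B$. Let $r=8\ln n/n$.

Suppose first that at least half of the links of $A$ have $R_i<r$. Each of them completes at rate at most $r$, and so has age at least $1/(2r)$. The total age is then $\Omega(n^2/\log n)$.

Otherwise, for large $n$, side $A$ is busy for a fraction $(Z_A-1)/(Z_A+Z_B-1)\ge1/3$ of the time. Its busy periods have mean

$$\frac{Z_A-1}{\sum_{i\in A}R_i}\ge\frac{(1+r)^{n/2-1}}{2n}\ge n^2 .$$

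Side $B$ is silent during these periods. By Jensen's inequality, each of its links has average age at least $n^2/6$. ∎

## V. Conclusion

For exponential holding times that cannot be cut short and whose rates are polynomially comparable, the worst-case price of carrier sensing is $\Theta(\log\log N)$. A periodic list of sensing times attains this order on every conflict graph, whereas standard CSMA can lose an almost linear factor. Adaptive back-off, common randomness and messages carried by transmissions cannot improve the worst-case order. Whether the dependence on the spread of the service rates can be removed from Theorem 2 remains open.

## Appendix A: Proof of Lemma 1

(a) The points of $S$ cut each gap of $S'$ into at most two pieces. Hence $Q_\tau(S')\le2Q_\tau(S\cup S')\le2Q_\tau(S)$.

(b) Let $X_S(t)$ be the time since the last point of $S\cup\{0\}$, so that $Q_\tau(S)=2\int_0^\tau X_S(t)\,dt$. We have $X_{S'}(t+\sigma)\le X_S(t)+\sigma$. Averaging over $t$ proves the claim.

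(c) Put $g_n=\min\{t_n,\tau\}-\min\{t_{n-1},\tau\}$. Let $E_{n,r}$ be the event that $t_n,\dots,t_{n+r-1}$ are finite and deleted. Expanding the squares of the merged gaps gives

$$Q_\tau(S')=\sum_ng_n^2+2\sum_{r\ge1}\sum_ng_n\,g_{n+r}\mathbf 1_{E_{n,r}} .$$

Since $g_n$ is determined by $t_{n-1}$ and $t_n$, the hypothesis gives $\mathbb E[g_n^2\mathbf 1_{E_{n,r}}]\le q^r\,\mathbb Eg_n^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_ng_n\,g_{n+r}\mathbf 1_{E_{n,r}}\le q^{r/2}\,\mathbb EQ_\tau(S).$$

Summing over $r$ yields $\mathbb EQ_\tau(S')\le\frac{1+\sqrt q}{1-\sqrt q}\,\mathbb EQ_\tau(S)$. ∎
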